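# How far can the dimension of a bilevel convex program be reduced?

Claude

*Autonomous unpublished manuscript*

**Abstract** The monotonic approach of Tuy, Migdalas and Hoai-Phuong solves a bilevel program by branching on the $m$ quantities through which the leader acts on the follower. We ask how small $m$ can be made by passing to another bilevel convex program whose feasible set projects onto the given one. Let the constraints be compact and jointly convex, the follower's objective linear, and the follower's value function $\theta$ Lipschitz. We give a necessary and sufficient condition on $\theta$ for a reduction to dimension $k$, within this class, that loses only a constant factor in the follower's optimality gap. For semialgebraic data the condition is $k\ge\kappa$, where $\kappa$ is the largest rank of the Hessian of $\theta$. For $1\le k<\kappa$ no semialgebraic reformulation exists. Convex ones still do, and the best in the class turn a gap $\delta$ into a gap of order $\delta^{k/\kappa}$. We also find the least dimension, and the least number of criteria, needed to represent a compact connected semialgebraic set by convex semialgebraic data. No bound on the size of the reformulations is claimed.

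**Keywords** Bilevel convex programming · Monotonic optimization · Dimension reduction · Low rank nonconvexity · Efficient set · Semialgebraic sets

**AMS subject classification** 90C26 · 90C25 · 90C29 · 52A41 · 14P10

## 1 Introduction

In a two-level decision system the leader often acts on the follower through a few quantities, such as budgets, capacities or quotas. Even when all data are convex, the decision pairs that can result form a nonconvex set. The number $m$ of these linking quantities, which we call the *dimension* of the program, is a natural measure of this nonconvexity.

Tuy, Migdalas and Hoai-Phuong [19] built a method on this observation. They rewrite the program as a monotonic optimization problem in $\mathbb R^{m+1}$ and branch on the linking quantities only. For convex data all other variables are handled inside convex subproblems, so it pays to make $m$ small. In [19, Sect. 7.1], under order conditions, $m$ is lowered to the number of leader variables or to the rank of the linking map. Like the low rank methods of [9], these reductions use linear dependences in the given data. The same is true of the passage to multiobjective programming, which takes $m+2$ criteria in [19, Sect. 7.2], following Fülöp [8]. In the linear case Löhne [11] saves one criterion by using an ordering cone.

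A program can, however, be written in many ways. Later work has described the sets and functions expressible by linear [2] and polynomial [3] bilevel programs, without minimizing the dimension. Sugishita and Carvalho [18] proved that bilevel linear programming is NP-complete already for $m=1$, so a single linking quantity can carry a great deal. To our knowledge, it has not been asked how many a given convex program really needs.

The purpose of this paper is to answer that question. Consider programs with compact jointly convex constraints, a linear follower objective and a Lipschitz value function $\theta$, and reformulations in the same class.

- A reduction to dimension $k$ with linear transfer of the follower's optimality gap exists exactly when $\nabla\theta$ satisfies one inequality (Proposition 2).
- A reduction to any dimension $1\le k\le m$ exists if a gap $\delta$ is allowed to become $O(\delta^{k/m})$ (Proposition 4).
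- For semialgebraic data and nonaffine $\theta$, the best exponent is $\min\{1,k/\kappa\}$, where $\kappa$ is the largest rank of $\nabla^2\theta$. A semialgebraic reformulation exists exactly when $k\ge\kappa$ (Proposition 5, the main result).

Thus the deciding quantity is the rank of the curvature, which can be far below every linear rank of the data.

Several ingredients are borrowed. Space-filling curves are a classical means of reducing dimension in Lipschitz optimization [17]. Realizing a prescribed solution map by a convex hull is the idea of [1]. The parametrization of subgradients is Minty's [13], and our lower bounds use midpoints as in [12].

Section 2 collects the tools. Section 3 states the problem and defines reformulations. Section 4 treats reduction without loss of accuracy, and Sect. 5 reduction to an arbitrary dimension. Section 6 deals with general semialgebraic sets. Section 7 discusses the numbers of convex subproblems and of criteria, and Sect. 8 gives examples.

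## 2 Some basic concepts and tools

Let $\theta$ be a convex function on a compact convex set $K\subset\mathbb R^m$. Interior points, gradients and Hessians are understood relative to the affine hull of $K$. A *subgradient* at $u\in K$ is a vector $\lambda$ with $\theta(v)\ge\theta(u)+\langle\lambda,v-u\rangle$ for all $v\in K$. If $\theta$ is Lipschitz, it has at every point of $K$ a subgradient of norm at most its Lipschitz constant. Subgradients $\lambda,\mu$ at $u,v$ satisfy

$$\theta(v)-\theta(u)-\langle\lambda,v-u\rangle\le\langle\mu-\lambda,v-u\rangle\le\tfrac14\|(v+\mu)-(u+\lambda)\|^2. \tag{1}$$

Put $e=(1,\dots,1)$, $I^k=[0,1]^k$ and $q(s)=\|e-s\|^2$. Then $q(s)>q(s')$ whenever $s\le s'\le e$ and $s\ne s'$. Given finitely many weights $p_i>0$ with sum 1, a bar denotes the weighted mean, and

$$\operatorname{var}(s):=\tfrac12\sum_{i,j}p_ip_j\|s^i-s^j\|^2=\sum_ip_iq(s^i)-q(\bar s). \tag{2}$$

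**Lemma 1** *Let $0<\alpha\le1$, let $\lambda^i$ be subgradients at $u^i\in K$, and suppose that $\langle\lambda^i-\lambda^j,u^i-u^j\rangle\le L\|s^i-s^j\|^{2\alpha}$ for all $i,j$. Then $\sum_ip_i\theta(u^i)-\theta(\bar u)\le L\operatorname{var}(s)^\alpha$.*

*Proof* The left side is at most

$$\sum_ip_i\langle\lambda^i,u^i-\bar u\rangle=\tfrac12\sum_{i,j}p_ip_j\langle\lambda^i-\lambda^j,u^i-u^j\rangle.$$

By the concavity of $t^\alpha$, this is at most $\frac L2(2\operatorname{var}(s))^\alpha\le L\operatorname{var}(s)^\alpha$. □

Stong [16] proved that for $1\le k\le m$ there is a bijection $\sigma:\mathbb Z^k\to\mathbb Z^m$ with $\|\sigma(a)-\sigma(b)\|\le c\|a-b\|^{k/m}$. The following consequence is known (cf. [15]); we include its derivation.

**Lemma 2** *For $1\le k\le m$ there is a map of $I^k$ onto $I^m$ that is Hölder with exponent $k/m$.*

*Proof* We use maximum norms and take $c$ to be a positive integer. Fix $n\ge1$, and put $r=n^{m/k}$ and $A=\sigma^{-1}(\{0,\dots,n\}^m)$. Let $A_0\subset A$ be a maximal set with mutual distances greater than $2r$. The lattice cubes of radius $r$ about its points are disjoint and have at least $n^m$ points each. Since $\sigma$ maps them into $[-cn,n+cn]^m$, we get $|A_0|\le M:=(2c+2)^m$.

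So $A$ splits into at most $M$ parts, each in a cube of side $4r$. Shrink the parts by the factor $1/r$ and translate them into distinct members of a fixed family of $M$ cubes of side 4, at mutual distance at least 1. Then $\sigma/n$ becomes a map onto $\{0,1/n,\dots,1\}^m$ with Hölder constant $c$. Extend each coordinate, with the same constant and with values in $[0,1]$, to a fixed cube containing the family. By the Arzelà–Ascoli theorem a subsequence of these maps converges uniformly. The limit is Hölder and onto $I^m$. □

We freely use the standard facts on semialgebraic sets: dimension, generic smoothness, choice, triangulation and path connectedness [6]. A family $\{Z_\omega\}_{\omega\in\Omega}$ is *semialgebraic* if $\Omega$ and $\{(\omega,z)\mid z\in Z_\omega\}$ are. The next lemma is the Yomdin–Gromov parametrization theorem; see [14, Theorem 2.3].

**Lemma 3** *A bounded semialgebraic set of dimension at most $k$ is the union of the images of finitely many semialgebraic $C^2$ maps, defined on $(0,1)^k$, with bounded first and second derivatives.*

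The last lemma is needed only for Sects. 6 and 7.2. It rests on two results. First, the Hausdorff limits of the members of a uniformly bounded semialgebraic family of nonempty compact sets form a semialgebraic family [4, 10]. Second, a semialgebraic set with a separable semialgebraic metric is semialgebraically homeomorphic to a semialgebraic set with its Euclidean topology [20].

**Lemma 4** *Let $\{Z_\omega\}_{\omega\in\Omega}$ be a semialgebraic family of nonempty compact convex sets whose union is dense in a compact set $A$. Then $A$ is the union of a semialgebraic, Hausdorff continuous family of nonempty compact convex sets whose parameter set $\Omega^*$ is compact, with $\dim\Omega^*\le\dim\Omega$.*

*Proof* The Hausdorff limits of the sets $Z_\omega$ are convex and have union $A$. By the first result and semialgebraic choice, they can be indexed without repetition by a semialgebraic set. The Hausdorff distance is a semialgebraic metric on this set and makes it compact. The second result yields $\Omega^*$. The natural map $\Omega\to\Omega^*$ is semialgebraic and has dense image, so $\dim\Omega^*\le\dim\Omega$. □

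## 3 Bilevel convex programs and their reformulations

Following [19], consider

$$\begin{array}{l}\min F(x,y)\quad\text{s.t.}\quad g_1(x,y)\le0,\quad x\in X,\quad y\text{ solves}\\[2pt] \min\{d(y)\mid g_2(C(x),y)\le0,\ y\in Y\},\end{array}\tag{BCP}$$

under the following assumptions.

(A1) The sets $X,Y$ are compact and convex, and $C$ is an affine map into $\mathbb R^m$. The function $g_2(u,y)$ is finite, jointly convex and nonincreasing in $u$. The set $D=\{(x,y)\in X\times Y\mid g_2(C(x),y)\le0\}$ is nonempty.

(A2) The function $d$ is linear.

A finite convex $d$ is brought to the form (A2) by letting the follower minimize a new variable $t$ with $d(y)\le t\le\max_Yd$. The follower's cost then becomes one of the variables that a reformulation must reproduce. If this is not wanted, the answer can change (Example 2), and Sect. 6 is the relevant one.

By a *program* $P$ of *dimension* $m$ we mean data $(X,Y,C,g_2,d)$ satisfying (A1) and (A2). For $z=(x,y)$ we write $C(z)$ and $d(z)$ for $C(x)$ and $d(y)$. Put $K=C(D)$, and for $u\in K$ and $z\in D$ define

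$$\theta(u)=\min\{d(y)\mid g_2(u,y)\le0,\ y\in Y\},\qquad \varphi(z)=d(z)-\theta(C(z)). \tag{3}$$

The function $\theta$ is convex and lower semicontinuous, and $\varphi\ge0$ is the follower's optimality gap. Problem (BCP) asks for the minimum of $F$, subject to $g_1\le0$, over

$$S=\{z\in D\mid\varphi(z)=0\}.$$

For every $u\in K$ the set $S(u)=\{z\in S\mid C(z)=u\}$ is nonempty, compact and convex. By (A2),

$$\varphi(\bar z)=\sum_ip_i\theta(u^i)-\theta(\bar u)\qquad\text{whenever } z^i\in S(u^i). \tag{4}$$

We call $P$ *semialgebraic* if $X,Y,g_2$ are, and *regular* if $\theta$ is Lipschitz on $K$. Linear programs are regular, and so is every program whose follower is feasible for all $u$ in a neighbourhood of $K$. Objects belonging to a second program $P'$ carry a prime.

A program $P'$ *represents* a set $A$ if $\pi(S')=A$ for some affine map $\pi$. It is a *reformulation* of $P$ if it represents $S$. Every $F$ and $g_1$ then carry over by composition with $\pi$, and convex ones remain convex. The reformulation has *order* $\alpha>0$ if, in addition, $P'$ is regular, $\pi(D')\subset D$, and for some $c>0$

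$$\varphi(\pi(z'))\le c\,\varphi'(z')^\alpha\qquad\forall z'\in D'. \tag{5}$$

Thus a $\delta$-optimal response in $P'$ yields a feasible, $c\delta^\alpha$-optimal response in $P$. Orders multiply when reformulations are composed.

All our bounds on the order come from the following fact. Write

$$J_p(u,v)=(1-p)\theta(u)+p\theta(v)-\theta((1-p)u+pv).$$

**Proposition 1** *If $P$ has a reformulation of dimension $k$ and order $\alpha$, then there is a bounded map $w:K\to\mathbb R^k$ such that*

$$J_p(u,v)\le\big(p\,\|w(u)-w(v)\|^2\big)^\alpha\qquad\forall u,v\in K,\ 0<p<1. \tag{6}$$

*Proof* For each $u\in K$ choose $z'_u\in S'$ with $\pi(z'_u)\in S(u)$. Let $s_u=C'(z'_u)$. Since $P'$ is regular, we can choose uniformly bounded subgradients $\mu_u$ of $\theta'$ at the points $s_u$.

Let $z'=(1-p)z'_u+pz'_v$. By (4), $\varphi(\pi(z'))=J_p(u,v)$. By (4) for $P'$, the subgradient inequality at $s_u$, and (1),

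$$\varphi'(z')\le p\big[\theta'(s_v)-\theta'(s_u)-\langle\mu_u,s_v-s_u\rangle\big]\le\tfrac p4\|(s_v+\mu_v)-(s_u+\mu_u)\|^2.$$

In view of (5), a constant multiple of $u\mapsto s_u+\mu_u$ satisfies (6). □

## 4 Reduction without loss of accuracy

We first characterize reformulations of order 1 for arbitrary convex data. Let $K_1$ be the set of interior points of $K$ at which $\theta$ is differentiable. It is dense in $K$.

**Proposition 2** *Let $P$ be regular and $k\ge1$. The following are equivalent.*

(i) *$P$ has a reformulation of dimension $k$ and order 1.*

(ii) *There is a bounded map $w:K_1\to\mathbb R^k$ such that, for all $u,v$ in its domain,*

$$\langle\nabla\theta(u)-\nabla\theta(v),u-v\rangle\le\|w(u)-w(v)\|^2. \tag{7}$$

(iii) *Such a map exists on some set $K_0\subset K_1$ that is dense in $K$.*

*If $P$ and the map in* (iii) *are semialgebraic, the reformulation can be taken semialgebraic.*

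*Proof* Assume (i). Divide (6) by $p$ and let $p\to0$. For $u,v\in K_1$ this gives

$$\theta(v)-\theta(u)-\langle\nabla\theta(u),v-u\rangle\le\|w(u)-w(v)\|^2.$$

Interchanging $u$ and $v$ and adding, we obtain (7) for the map $\sqrt2\,w$. So (i) implies (ii), which clearly implies (iii).

Assume (iii). Compose $w$ with a homothety to get a map $s:K_0\to I^k$. Fix $u^0\in K_0$ and put

$$R_0=\{(s(u),u)\mid u\in K_0\}\cup\{(-e,u^0)\},\qquad R=\operatorname{cl}R_0.$$

The left side of (7) is bounded, and $-e$ is at distance at least 1 from $I^k$. Hence the hypothesis of Lemma 1 holds on $R_0$, with $\alpha=1$ and some $L>0$. Since $\theta$ is continuous, the conclusion passes to the closure:

$$\sum_ip_i\theta(u^i)-\theta(\bar u)\le L\operatorname{var}(s)\qquad\text{whenever }(s^i,u^i)\in R. \tag{8}$$

Let $W$ be the compact convex set $\operatorname{conv}\{(s,u,Lq(s)-\theta(u))\mid(s,u)\in R\}$. In the new program $P'$ the leader chooses $x'\in I^k$, the map $C'$ is the identity, and the follower solves

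$$\min_{s,\tau,z}\{d(z)+\tau\mid z\in D,\ (s,C(z),\tau)\in W,\ s\le x'\}.$$

Let $\pi$ be the projection onto $z$. This problem is feasible for every $x'\ge-e$. Its value is therefore finite and convex on a neighbourhood of $I^k$, so $P'$ is regular.

In any feasible point we may replace $z$ by a point of $S(C(z))$. This preserves feasibility and lowers the objective by $\varphi(z)$. Hence (5) holds with $c=\alpha=1$, and in particular $\pi(S')\subset S$.

For the reverse inclusion, take a feasible point and write $(s,C(z),\tau)$ as a convex combination of generators of $W$. By (2) and (8),

$$d(z)+\tau\ge\theta(\bar u)+L\sum_ip_iq(s^i)-\sum_ip_i\theta(u^i)\ge Lq(s)\ge Lq(x').$$

Now let $z\in S(u)$. As $K_0$ is dense, there is $s\in I^k$ with $(s,u)\in R$. For $x'=s$ and $\tau=Lq(s)-\theta(u)$ the lower bound $Lq(x')$ is attained, so $z\in\pi(S')$.

Finally, closures and convex hulls of semialgebraic sets are semialgebraic. □

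**Remark 1** In $P'$ the old leader's decision is delegated to the follower, who pays a convex charge $\tau$ for it. The new leader only sets $k$ parameters of this charge. By (1), the map $w(u)=\frac12(u+\nabla\theta(u))$ always satisfies (7), and it takes values in the affine hull of $K$. So a regular program can always be reduced to dimension $\max\{1,\operatorname{rank}C\}$, without the order conditions of [19, Sect. 7.1].

Now let $P$ be semialgebraic. The set $K_2$ of interior points near which $\theta$ is of class $C^2$ is semialgebraic and dense in $K$. We define the *curvature rank* of $P$ by

$$\kappa=\max_{u\in K_2}\operatorname{rank}\nabla^2\theta(u)=\dim\nabla\theta(K_2).$$

It counts the degrees of freedom of the follower's shadow prices.

For $u\in K_2$ let $a_u(v)=\theta(u)+\langle\nabla\theta(u),v-u\rangle$. We identify this affine function with its coefficient vector $(\nabla\theta(u),\theta(u)-\langle\nabla\theta(u),u\rangle)$. With $H=\nabla^2\theta(u)$, the differential of $u\mapsto a_u$ is $\xi\mapsto(H\xi,-\langle H\xi,u\rangle)$, which has the same rank as $H$. Hence the set $\mathcal A=\{a_u\mid u\in K_2\}$ also has dimension $\kappa$.

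**Proposition 3** *A regular semialgebraic program has a semialgebraic reformulation of order 1 in every dimension $k\ge\max\{1,\kappa\}$.*

*Proof* By regularity $\mathcal A$ is bounded. Let $\Phi_1,\dots,\Phi_N:(0,1)^k\to\mathcal A$ be the maps of Lemma 3. For $u\in K_2$ choose $l(u)$ and $s(u)$ semialgebraically so that $\Phi_{l(u)}(s(u))=a_u$.

The function $s\mapsto\Phi_{l(u)}(s)(u)$ never exceeds $\theta(u)$, and it equals $\theta(u)$ at the interior point $s(u)$. Its gradient therefore vanishes there. Its second derivatives are bounded uniformly in $u$. By Taylor's formula there is a constant $M$ such that

$$\theta(u)-a_v(u)\le M\|s(u)-s(v)\|^2\qquad\text{whenever } l(u)=l(v).$$

Adding the same inequality with $u$ and $v$ interchanged bounds the left side of (7) by $2M\|s(u)-s(v)\|^2$.

If $l(u)\ne l(v)$, the points $s(u)+2l(u)e$ and $s(v)+2l(v)e$ are at distance at least 1, while the left side of (7) is bounded. So a large multiple of $u\mapsto s(u)+2l(u)e$ satisfies (7) on $K_2$, and Proposition 2 applies. □

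## 5 Reduction to an arbitrary dimension

### 5.1 Lifting

Let $R\subset I^k\times\mathbb R^n$ be a compact set whose fibres $R(s)=\{z\mid(s,z)\in R\}$ are nonempty for all $s\in I^k$. Put

$$Y_R=\operatorname{conv}\{(s,q(s),z)\mid(s,z)\in R\}.$$

Let $P_R$ be the program of dimension $k$ in which the leader chooses $x'\in I^k$ and the follower minimizes $t$ subject to $(s,t,z)\in Y_R$ and $s\le x'$.

**Lemma 5** *The program $P_R$ is regular and represents $\bigcup_s\operatorname{conv}R(s)$ under the projection onto $z$. If a feasible response is a convex combination of points $(s^i,q(s^i),z^i)$ with $z^i\in R(s^i)$, then its gap is at least $\operatorname{var}(s)$.*

*Proof* By (2), such a response has

$$t-q(x')=\operatorname{var}(s)+\big(q(\bar s)-q(x')\big).$$

Both terms are nonnegative. They vanish together exactly when all $s^i$ equal $x'$, which is possible because $R(x')\ne\emptyset$. Hence $\theta'=q$, and the optimal responses to $x'$ project onto $\operatorname{conv}R(x')$. □

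### 5.2 A reduction for arbitrary convex data

**Proposition 4** *Every regular program of dimension $m$ has, for each $k=1,\dots,m$, a reformulation of dimension $k$ and order $k/m$.*

*Proof* For $w\in\mathbb R^m$ let $u(w)$ be the minimizer of $\theta(u)+\frac12\|u-w\|^2$ over $K$. This map is continuous, and $u=u(w)$ holds exactly when $w-u$ is a subgradient at $u$. By regularity, it maps some cube onto $K$.

Lemma 2 gives a map $\omega$ of $I^k$ onto that cube which is Hölder with exponent $k/m$. Put $R(s)=S(u(\omega(s)))$. The set $S$ is compact because $\theta$ is continuous, so $R$ is compact. Its fibres are nonempty and convex, and their union is $S$. By Lemma 5, $P_R$ is a regular reformulation of $P$, with $\pi(D')\subset\operatorname{conv}S\subset D$.

Take a feasible response as in Lemma 5, and put $u^i=u(\omega(s^i))$ and $\lambda^i=\omega(s^i)-u^i$. By (1),

$$\langle\lambda^i-\lambda^j,u^i-u^j\rangle\le\tfrac14\|\omega(s^i)-\omega(s^j)\|^2\le L\|s^i-s^j\|^{2k/m},$$

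where $L$ depends only on $\omega$. By (4) and Lemma 1, $\varphi(\bar z)\le L\operatorname{var}(s)^{k/m}$. Lemma 5 now gives (5). □

### 5.3 The best order

Let $P$ be semialgebraic, and let $u^0\in K_2$ be a point where the Hessian has rank $\kappa$. On a small ball $\Delta$ about $u^0$ in the $\kappa$-dimensional space $u^0+\operatorname{range}\nabla^2\theta(u^0)$, the function $\theta$ is strongly convex. So there is $c_0>0$ with

$$J_{1/2}(u,v)\ge c_0\|u-v\|^2\qquad\forall u,v\in\Delta. \tag{9}$$

**Lemma 6** *If $P$ is semialgebraic and $S$ is the union of a semialgebraic family $\{Z_\omega\}_{\omega\in\Omega}$ of convex sets, then $\dim\Omega\ge\kappa$.*

*Proof* By (4) and (9), each set $C(Z_\omega)\cap\Delta$ has at most one point. Assigning this point to $\omega$ defines a semialgebraic map of a subset of $\Omega$ onto $\Delta$. Such maps do not raise dimension. □

We can now state the main result.

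**Proposition 5** *Let $P$ be a regular semialgebraic program of curvature rank $\kappa$, with $\theta$ not affine on $K$, and let $k\ge1$.*

(i) *The largest order of a reformulation of dimension $k$ exists. It equals 1 if $k\ge\kappa$, and $k/\kappa$ if $k<\kappa$.*

(ii) *A semialgebraic reformulation of dimension $k$, regular or not, exists if and only if $k\ge\kappa$.*

*Proof* (i) For $k\ge\kappa$, order 1 is attained by Proposition 3. For $k<\kappa$, first reduce to dimension $\kappa$ by Proposition 3, and then apply Proposition 4 to the resulting regular program. This gives order $k/\kappa$.

Conversely, let a reformulation have order $\alpha$, and let $w$ be as in Proposition 1. Since $\theta$ is not affine, $J_{1/2}(u,v)>0$ for some $u,v$. By concavity in $p$, we have $J_p(u,v)\ge2pJ_{1/2}(u,v)$ for $p\le\frac12$. Letting $p\to0$ in (6) shows that $\alpha\le1$.

Moreover, (6) and (9) give $\|w(u)-w(v)\|\ge c_1\|u-v\|^{1/\alpha}$ on $\Delta$, with $c_1>0$. For small $\eta$, the ball $\Delta$ contains at least $c_2\eta^{-\kappa}$ points at mutual distance at least $\eta$, with $c_2>0$. Their images lie in a bounded subset of $\mathbb R^k$ at mutual distance at least $c_1\eta^{1/\alpha}$, so there are $O(\eta^{-k/\alpha})$ of them. Hence $\kappa\le k/\alpha$.

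(ii) Sufficiency is Proposition 3. For necessity, apply Lemma 6 to the convex sets $\pi(S'(s))$, $s\in K'\subset\mathbb R^k$. □

**Remark 2** The bound $\kappa\le k/\alpha$ used only (9). So the order in Proposition 4 is best possible for every program, semialgebraic or not, whose value function is strongly convex on some $m$-dimensional ball.

## 6 General semialgebraic sets

If only exactness is required, the set to be represented need not come from a convex program. For a nonempty semialgebraic set $A$, let $\nu(A)$ be the least value of $\dim\Omega$ over all semialgebraic families $\{Z_\omega\}_{\omega\in\Omega}$ of convex sets with union $A$. Clearly $\nu(A)\le\dim A$.

**Proposition 6** *A nonempty compact semialgebraic set $A$ is represented by a semialgebraic program of dimension $k\ge1$ if and only if $A$ is connected and $k\ge\nu(A)$.*

*Proof* Let $P'$ represent $A$. The sets $\pi(S'(s))$, $s\in K'$, show that $k\ge\nu(A)$. Being convex and lower semicontinuous, $\theta'$ is continuous on every segment in $K'$. The part of $S'$ lying over such a segment is therefore compact. It maps onto the segment with convex fibres, so it is connected. Hence $S'$ and $A$ are connected.

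Conversely, take a family with $\dim\Omega\le k$, discard its empty members and close the others. By Lemma 4 and triangulation, we may assume that the family is continuous and that $\Omega$ is a union of closed simplices $\sigma_1,\dots,\sigma_N$ of dimension at most $k$.

Choose a vertex $v_i$ of $\sigma_i$ and a polynomial map $\gamma_i$ of $I^{k-1}$ onto the opposite facet. If $\sigma_i$ is a point, let $\gamma_i\equiv v_i$. The map

$$\beta_i(s)=v_i+4s_1(1-s_1)\big(\gamma_i(s_2,\dots,s_k)-v_i\big)$$

takes $I^k$ onto $\sigma_i$ and equals $v_i$ for $s_1\in\{0,1\}$. For $i<N$, choose a semialgebraic path $\rho_i:[0,1]\to A$ from a point of $Z_{v_i}$ to a point of $Z_{v_{i+1}}$.

Cut $I^k$ along the first coordinate into $2N-1$ closed slabs, and identify each slab with $I^k$ by rescaling that coordinate. Put $R(s)=Z_{\beta_i(s)}$ on slab $2i-1$ and $R(s)=\{\rho_i(s_1)\}$ on slab $2i$. On a common face take the union, which is one of the sets $Z_{v_i}$. Then $R$ is compact and semialgebraic, and its fibres are nonempty convex sets with union $A$. By Lemma 5, $P_R$ represents $A$. □

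This applies, for instance, to the feasible set of a semialgebraic problem with a nonconvex follower, provided that set is compact and connected. It also allows the Lipschitz condition in Proposition 5(ii) to be weakened.

**Proposition 7** *If $P$ is semialgebraic and $\theta$ is continuous on $K$, then $\nu(S)=\kappa$. Hence $P$ has a semialgebraic reformulation of dimension $k\ge1$ if and only if $k\ge\kappa$.*

*Proof* Lemma 6 gives $\nu(S)\ge\kappa$. The graph $\Gamma$ of $\theta$ is compact. The sets $\{(v,t)\in\Gamma\mid t=a(v)\}$, $a\in\mathcal A$, are nonempty, compact and convex, and their union is dense in $\Gamma$. By Lemma 4, $\nu(\Gamma)\le\dim\mathcal A=\kappa$. Taking inverse images in $D$ under the affine map $z\mapsto(C(z),d(z))$ gives $\nu(S)\le\kappa$.

Finally, $S$ is compact, and it is connected by the first part of the preceding proof. So Proposition 6 applies. □

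## 7 Discussion

### 7.1 The number of convex subproblems

Let $N(\varepsilon)$ be the least number of convex subsets of $\{z\in D\mid\varphi(z)\le\varepsilon\}$ that cover $S$. If $F$ and $g_1$ are convex, such a cover relaxes (BCP) to $N(\varepsilon)$ convex programs in which every response is $\varepsilon$-optimal. For regular programs, classical polyhedral approximation [5, 7] gives $N(\varepsilon)=O(\varepsilon^{-m/2})$. The curvature rank gives the exact exponent for each semialgebraic one.

**Corollary 1** *For a fixed regular semialgebraic program, $N(\varepsilon)=\Theta(\varepsilon^{-\kappa/2})$ as $\varepsilon\to0$.*

*Proof* Let $\kappa\ge1$ and take $w:K_2\to\mathbb R^\kappa$ from the proof of Proposition 3. Choose $O(\varepsilon^{-\kappa/2})$ points $u^i\in K_2$ such that every value of $w$ lies within $\sqrt\varepsilon$ of some $w(u^i)$. By (1), (7) and continuity, $\theta\le\max_ia_{u^i}+\varepsilon$ on $K$. If $\kappa=0$, the same holds with the finitely many members of $\mathcal A$. The convex sets

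$$\{z\in D\mid d(z)\le a_{u^i}(C(z))+\varepsilon\}$$

then form a cover of the required kind.

Conversely, by (4) and (9), a member of a cover can meet both $S(u)$ and $S(v)$, with $u,v\in\Delta$, only if $c_0\|u-v\|^2\le\varepsilon$. A packing of $\Delta$ gives the lower bound. □

### 7.2 The number of criteria

**Corollary 2** *Let $A$ be a compact, connected, nonconvex semialgebraic set. Consider multiobjective minimization problems with finite convex semialgebraic criteria on a compact convex semialgebraic set. The least number of criteria for which $A$ is an affine image of the efficient set is $\max\{1,\nu(A)\}+1$. Linear criteria attain it.*

*Proof* Let $k=\max\{1,\nu(A)\}$ and take $R$ from the proof of Proposition 6. Minimize the $k+1$ criteria $(s,t)$ over $Y_R$. We have $t\ge q(s)$ on $Y_R$, equality occurs for every $s\in I^k$, and $q$ is strictly decreasing. So the efficient points are those with $t=q(s)$, and they project onto $A$.

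Conversely, suppose $p$ criteria suffice. The efficient outcomes form a semialgebraic subset of $\mathbb R^p$ with empty interior. The points that share one efficient outcome form a convex set. Hence $\nu(A)\le p-1$. Also $p\ge2$, since $A$ is not convex. □

For a program as in Proposition 7 with nonconvex $S$, the $m+2$ criteria of [19, Sect. 7.2] can thus be replaced by $\max\{1,\kappa\}+1$ once extra variables are allowed. With convex semialgebraic data no fewer will do.

## 8 Illustrative examples

The first example shows a large reduction. The others show the role of the assumptions. In all of them $C$ is the identity.

**Example 1** Let $X,Y$ be polytopes and let the follower solve

$$\min\{\langle c,y\rangle+\psi(Gy)\mid y\in Y,\ By\le x\},$$

written in the form (A2). Here $\psi$ is a finite convex semialgebraic function on $\mathbb R^r$, $r\ge1$, and we assume $\dim K=m$. The program is regular by Hoffman's error bound.

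For $\eta\in\mathbb R^r$, let $\theta_\eta$ be the value function obtained with the linear objective $\langle c+G^T\eta,y\rangle$. Let $u\in K_2$ and let $y^*$ be an optimal response. The optimality conditions give $\eta\in\partial\psi(Gy^*)$ for which $y^*$ also solves the linear problem. Then $\theta-\theta_\eta$ attains its minimum at $u$. Hence $\theta_\eta$ is differentiable at $u$, with gradient $\nabla\theta(u)$.

Each $\theta_\eta$ has only finitely many gradients, and they depend semialgebraically on $\eta$. So $\kappa\le r$. Thus $r$ linking quantities suffice, with order 1, however many resources the leader controls.

**Example 2** Let $X=I^m$, and let the follower minimize $t$ subject to $y\in I^m$, $y\le x$ and $q(y)\le t\le m$. Then $\theta=q$ and $\kappa=m$. No semialgebraic reduction is possible, and the best order in dimension $k<m$ is $k/m$. If the cost $t$ is not recorded, however, $S$ projects onto the convex set $\{y=x\}$. The convention attached to (A2) therefore matters.

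**Example 3** In Example 2, replace $q(y)$ by $\sum_i\int_{y_i}^1(1-h(\xi))\,d\xi$. Here $h$ is the Cantor function of the symmetric Cantor set with ratio $\rho<\frac12$. The program is regular, and $\nabla^2\theta=0$ on an open set of full measure.

Consider the $(2^n-1)^m$ points whose coordinates are midpoints of gaps of the first $n$ generations. For any two of them, the left side of (7) is at least $(\rho/2)^n$. By Proposition 2, order 1 in dimension $k$ requires $(2^n-1)^m=O((2/\rho)^{nk/2})$, that is, $4^m\le(2/\rho)^k$. For $\rho$ close to $\frac12$ this forces $k\ge m$. So for general convex data the rank of the Hessian, where it exists, does not decide the matter.

**Example 4** Let $X=[-1,1]^2$ and $v^0=-e/\sqrt2$. Let the follower minimize $t$ subject to $v\le x$ and $\|v-(1-t)v^0\|\le t\le1$. The function $\theta$ is positively homogeneous in $u-v^0$, so $\kappa\le1$.

We have $\theta(v^0)=0$, while $\theta=1$ at all other points of the unit circle with negative coordinates. Hence $S$ is not closed. A program of dimension 1 has a continuous value function and represents only compact sets. So continuity cannot be dropped from Proposition 7.

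## 9 Conclusion

For a semialgebraic bilevel convex program with a linear follower objective and a Lipschitz value function, the dimension that matters is the curvature rank $\kappa$. Reduction to $\max\{1,\kappa\}$ linking quantities is possible with semialgebraic data and no loss of accuracy. Further reduction requires nonsemialgebraic data, and among regular programs its best order is exactly $k/\kappa$.

These are existence results. The constructions use the function $\theta$, and the convex sets they produce may have very long descriptions. It remains to find classes of followers, such as that of Example 1, for which a reduced program can be written down efficiently and passed to the algorithm of [19].
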